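\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Consistent classification by nonlinear aggregation of $d+1$ kernel estimates with fixed random bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We apply the nonlinear aggregation classifier to Gaussian kernel rules with a grid of thresholds and $m$ bandwidths that do not depend on the sample size. Suppose that the limiting kernel estimates, viewed as functions of the bandwidth, form a set of Hausdorff dimension at most $r<m$. Then almost every choice of $m$ bandwidths determines them at all other bandwidths. As a result, for every distribution on $\R^d$, almost every choice of $d+1$ bandwidths gives a consistent aggregate, and $d$ bandwidths do not suffice. Adding an independent orthogonal component, even an infinite dimensional one, does not change $r$, and unknown symmetries of the distribution can lower it. Under regularity conditions the rate is $n^{-1/(r+2)}$ outside a set of arbitrarily small probability. The rate holds on the whole space for some Gaussian models and, with $r=d$ and $m\ge d+2$, for almost every Lipschitz regression function of a bounded $d$-dimensional component with a density. In a functional example the aggregate has rate $n^{-1/3}$, whereas no function of nearest neighbor majority votes does better than $(\log n)^{-3}$.
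\end{abstract}

\section{Introduction}

Local methods converge slowly for high dimensional data, and for functional data their rates are typically logarithmic (Mas \cite{mas}). One possible remedy is to combine several of them in a nonlinear way. The rule of Mojirsheibani \cite{mojir} classifies a point by a majority vote among the observations on which a list of experts gives the same answers as on that point. Biau et al.\ \cite{cobra} developed a regression version, see also Has \cite{has}. Cholaquidis, Fraiman, Kalemkerian and Llop \cite{cfkl} studied the classifier on separable complete metric spaces. They pointed out that the voters may lie far from the point to be classified, and argued that the rule should therefore escape the curse of dimensionality. In their high dimensional experiments, an aggregate of nearest neighbor rules with randomly chosen numbers of neighbors beats the cross-validated nearest neighbor rule.

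The available theorems do not account for this. They say that the aggregate inherits consistency from its experts and is asymptotically as good as the best of them. If every expert is inconsistent, or suffers from the dimension, they give neither consistency nor a better rate. Fischer and Mougeot \cite{mix} dispense with consistent experts, but do so by localizing again in the input space.

We show that nonlinear aggregation can create both consistency and a low dimensional rate. Our experts are Gaussian kernel rules whose bandwidths are drawn once and never shrink. Their bias does not vanish, but their limits can be estimated at the parametric rate, even for functional data. We prove that for every distribution on $\R^d$ the regression function is \emph{exactly} a function of $d+1$ such limits, for almost every choice of the bandwidths. The aggregation rule learns this function. More generally, the number of bandwidths is governed by a dimension $r$ that disregards independent orthogonal noise and the isometric symmetries of the distribution. Under regularity conditions, and outside a set of small probability, the same dimension governs the rate. The rule uses only distances, and it estimates neither a subspace nor a group.

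Using a smooth preliminary statistic as a new coordinate goes back at least to Fraiman et al.\ \cite{flm}. The classifier of Li et al.\ \cite{dd} does this with depths and is consistent for elliptical models. Pokotylo and Mosler \cite{potpot} do it with kernel estimates, and their consistency results need vanishing bandwidths. Okuno and Shimodaira \cite{okuno} extrapolate linearly across several scales, with rates that involve the ambient dimension. Local rules are known to adapt to the dimension of the support (Kpotufe \cite{kpotufe}), which may be infinite here. Christie and Aston \cite{christie} adapt to an unknown symmetry by searching the subgroups of a given Lie group. Unlike us, they need only the regression function to be invariant, and their bounds are uniform over H\"older classes.

Our counting argument follows an idea from dynamical systems and identification theory: $2r+1$ generic measurements determine an $r$-dimensional object (Takens \cite{takens}, Sontag \cite{sontag}; see \cite{amir,alberti} for recent versions). Bara\'nski et al.\ \cite{bgs} showed that, for delay embeddings, more than $r$ measurements suffice almost surely. The perturbation argument in Theorem \ref{generic} is that of Sauer et al.\ \cite{syc}. Here the measurements are the bandwidths of a kernel rule.

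Section \ref{setup} defines the classifier and the dimension $r$. Section \ref{results} contains the results on consistency, on the number of bandwidths and on rates. Section \ref{examples} treats two functional models, one of them with a lower bound for nearest neighbor votes. The proofs are collected in the Appendix.

\section{The setup}\label{setup}

Let $(\F,\rho)$ be a separable complete metric space and $(X,Y)$ a random element of $\F\times\{0,1\}$. We write $\mu$ for the law of $X$, $\eta(x)=\PP(Y=1|X=x)$, $g^*=\mathbb I_{\{\eta>1/2\}}$ and $L^*=\PP(g^*(X)\ne Y)$. An iid sample of size $n$, independent of $(X,Y)$, is divided into its first $k$ pairs $\mathcal D_k$ and its last $l=n-k$ pairs $\mathcal E_l$.

For $t>0$, the kernel estimate with bandwidth $t^{-1/2}$ and its limit are
\[
\hat\eta_t(x)=\frac{\sum_{i\le k}Y_ie^{-t\rho(x,X_i)^2}}{\sum_{i\le k}e^{-t\rho(x,X_i)^2}},\qquad
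\eta_t(x)=\frac{\E\big(Ye^{-t\rho(x,X)^2}\big)}{p_t(x)},
\]
where $p_t(x)=\E e^{-t\rho(x,X)^2}$. We call $\eta_t(x)$ a \emph{score}. It is continuous in $(x,t)$ and real analytic in $t$. Given $\bt=(t_1,\dots,t_m)$, put
\[
\Phi=(\eta_{t_1},\dots,\eta_{t_m}),\qquad \hat\Phi=(\hat\eta_{t_1},\dots,\hat\eta_{t_m}),
\]
and let $\|\cdot\|$ be the maximum norm on $\R^m$. For an integer $q\ge2$, let $\mathbf{g_k}(x)$ be the vector of the $M=m(q-1)$ experts
\[
\mathbb I_{\{\hat\eta_{t_j}(x)>i/q\}},\qquad 1\le j\le m,\quad 1\le i<q .
\]
We aggregate them by the rule of \cite{mojir,cfkl}, with $0/0=0$:
\begin{equation}\label{rule}
T_n(x)=\frac{\sum_{i>k}Y_i\,\mathbb I_{\{\mathbf{g_k}(X_i)=\mathbf{g_k}(x)\}}}{\sum_{i>k}\mathbb I_{\{\mathbf{g_k}(X_i)=\mathbf{g_k}(x)\}}},\qquad g_T(x)=\mathbb I_{\{T_n(x)>1/2\}} .
\end{equation}
The level sets of $\mathbf{g_k}$ will be called \emph{cells}. They are the inverse images under $\hat\Phi$ of the cubes of a grid of side $1/q$.

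We say that \emph{the scores have dimension at most $r$} if, for every compact interval $I\subset(0,\infty)$, there is a Borel set $\F_0$ with $\mu(\F_0)=1$ such that
\[
\{t\mapsto\eta_t(x):\ x\in\F_0\}\subset C(I)
\]
has Hausdorff dimension at most $r$ in the uniform norm.

\begin{prop}\label{dimension}
Let $\F=\mathcal U\times\mathcal V$ with $\rho^2=\rho_{\mathcal U}^2+\rho_{\mathcal V}^2$, and let $X=(U,V)$ with $V$ independent of $(U,Y)$. Let $\Gamma$ be a group of isometries of $\mathcal U$ such that $(\gamma U,Y)$ has the law of $(U,Y)$ for all $\gamma\in\Gamma$, and let $\PP(U\in S)=1$. Then the dimension of the scores is at most the Hausdorff dimension of $S$ for the pseudometric $\rho_\Gamma(u,u')=\inf_{\gamma}\rho_{\mathcal U}(u,\gamma u')$.
\end{prop}

Both $\mathcal V$ and $\Gamma$ may be trivial. Our main case is the following.
\begin{itemize}
\item[$(\mathcal S)$] $\F=\R^d\times\mathcal V$ with $\rho^2=|u-u'|^2+\rho_{\mathcal V}(v,v')^2$, and $X=(U,V)$ with $V$ independent of $(U,Y)$.
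\end{itemize}

\begin{rmk}
\begin{itemize}
\item[a)] Every distribution on $\R^d\times\{0,1\}$ satisfies $(\mathcal S)$. For curves in a Hilbert space, $U$ is the projection of $X$ on a $d$-dimensional subspace and $V$ is the remainder. The subspace is not known to the statistician.
\item[b)] Under $(\mathcal S)$ one can always take $r=d$. If $U$ lies on a submanifold, one can take its dimension. If the law of $(U,Y)$ is invariant under the rotations about some point, one can take $r=1$, whatever $d$ is.
\end{itemize}
\end{rmk}

\section{Asymptotic results}\label{results}

In all that follows $m$ and $\bt$ stay fixed as $n$ grows, and ``almost every $\bt$'' refers to Lebesgue measure on $(0,\infty)^m$. The first result says that more than $r$ badly tuned estimates carry the information of all possible tunings.

\begin{thm}\label{main}
Suppose that the scores have dimension at most $r$, and let $m>r$. For almost every $\bt$ the following statements hold.
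\begin{itemize}
\item[a)] On a set of $\mu$-measure one, each $\eta_t$, $t>0$, is a Borel function of $\Phi$.
\item[b)] If $k\to\infty$, $q\to\infty$ and $q^m/l\to0$, then
\[
\limsup\PP(g_T(X)\neq Y)\le\PP(g(X)\ne Y)
\]
for every classifier $g$ that is a Borel function of countably many scores.
\item[c)] Under $(\mathcal S)$, there is a Borel function $\psi$ such that
\begin{equation}\label{link}
\eta(X)=\psi\big(\eta_{t_1}(X),\dots,\eta_{t_m}(X)\big)\quad\text{a.s.},
\end{equation}
and $\PP(g_T(X)\ne Y)\to L^*$ for $k,q,l$ as in b).
\end{itemize}
\end{thm}

In particular, if $d+1$ bandwidths are drawn once from any density, the resulting rule is universally consistent on $\R^d$. This number cannot be lowered.

\begin{thm}\label{sharp}
Let $m=d$ and let $X$ be uniform on the unit ball of $\R^d$. There are a polynomial regression function, a nonempty open set of vectors $\bt$, and $c>0$ with the following property. For $\bt$ in this set, every classifier $g_n$ that is a (data dependent) function of $\hat\Phi(x)$ satisfies $\liminf_{k\to\infty}\PP(g_n(X)\ne Y)\ge L^*+c$.
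\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] The function $\psi$ cannot be replaced by an affine one, even for classification. When $d=1$, an affine combination of finitely many scores is analytic in $u$. It cannot reproduce a Bayes rule that alternates on infinitely many subintervals of a bounded interval.
\item[b)] Parts a) and b) of Theorem \ref{main} use only continuity, analyticity in $t$ and convergence of $\hat\eta_t$. They also apply to the bagged nearest neighbor estimate (cf.\ \cite{hall}) that gives the $i$-th neighbor a weight proportional to $e^{-ti/k}$, which corresponds to resamples of mean size about $t$. If $X\in\R^d$ is bounded with a bounded density, the limit is
\[
\frac{t}{1-e^{-t}}\,\E\big(Ye^{-t\mu(B(x,|x-X|))}\big).
\]
This is Lipschitz in $x$ on the support, and it tends to $\eta(x)$ a.e.\ as $t\to\infty$ by Lebesgue's differentiation theorem. So $d+1$ fixed random resample sizes give consistency for such distributions.
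\end{itemize}
\end{rmk}

For the rates we take $r\ge1$, $k=\lfloor n/2\rfloor$ and $q=\lceil n^{1/(r+2)}\rceil$. We look for sets $G\subset\F$ such that
\begin{equation}\label{rate}
\E\int_G|T_n-\eta|\,d\mu\le Cn^{-1/(r+2)}\qquad\text{for all }n\ge2 .
\end{equation}
By the usual plug-in inequality \cite[Theorem 2.2]{dgl}, (\ref{rate}) implies
\[
\PP(g_T(X)\ne Y,X\in G)-\PP(g^*(X)\ne Y,X\in G)\le 2Cn^{-1/(r+2)} .
\]
We use two assumptions.
\begin{itemize}
\item[$(\mathcal H_1)$] $N(t):=\int p_t^{-1}d\mu<\infty$ for all $t>0$.
\item[$(\mathcal H_2)$] Either the law of $U$ in each class is a finite mixture of nondegenerate Gaussian laws, or $U=\varphi(W)$, where $\varphi:\R^{d'}\to\R^d$ is real analytic, $W$ has a density that is positive on a bounded open set $O$ and zero elsewhere, and $\eta(X)=h(W)$ a.s.\ for a function $h$ that is locally Lipschitz on $O$.
\end{itemize}
Assumption $(\mathcal H_1)$ holds if $X$ is bounded. It holds for every Gaussian law on a Hilbert space, since then $N(t)=\prod_i(1+2t\lambda_i)$, where the $\lambda_i$ are the eigenvalues of the covariance. It is preserved by finite mixtures and by independent products. Assumption $(\mathcal H_2)$ allows $U$ to lie on a manifold and $\eta$ to have jumps. It contains no nondegeneracy condition on the scores.

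\begin{thm}\label{rates}
Assume $(\mathcal S)$, $(\mathcal H_1)$ and $(\mathcal H_2)$, and suppose that the scores have dimension at most $r$. Let $m>r$. For almost every $\bt$ and every $\varepsilon>0$, there are a set $G$ with $\mu(G)>1-\varepsilon$ and a constant $C$, neither depending on $n$, for which (\ref{rate}) holds.
\end{thm}

For most regression functions the exceptional set can be removed, and the bandwidths need not be random.

\begin{thm}\label{generic}
Assume $(\mathcal S)$ and $(\mathcal H_1)$, and suppose that $U$ has a density and takes values in a closed ball $B$. Fix the law of $X$, let $r=d$, and let $t_1,\dots,t_m$ be any distinct positive numbers.
\begin{itemize}
\item[a)] If $m\ge d+2$, there is a finite dimensional space $\mathcal P$ of polynomials with the following property. For every Lipschitz $\eta_0:B\to\R$ and almost every $f\in\mathcal P$ such that $\eta=\eta_0+f$ takes values in $[0,1]$, (\ref{rate}) holds with $G=\F$.
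\item[b)] Let $\mathcal L$ be the class of functions $\eta:B\to[0,1]$ with Lipschitz constant at most a given positive number, endowed with the uniform metric. If $m\ge2d+1$, every point of an open dense subset of $\mathcal L$ has a neighborhood on which (\ref{rate}) holds with $G=\F$ and a single constant $C$.
\end{itemize}
In both cases $C$ depends on the law of $V$ only through $N(\max_jt_j)$.
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] The rate $n^{-1/(r+2)}$ is the minimax rate for estimating a Lipschitz function of $r$ observed real variables (Stone \cite{stone}). Our constants depend on the distribution and on $\bt$. We do not claim uniformity over the whole of $\mathcal L$.
\item[b)] Theorem \ref{main} needs only an upper bound for the dimension. When $G=\F$, one may choose $q\in\{2,\dots,n\}$ on a further subsample of size proportional to $n$. By Hoeffding's inequality this adds $\mathcal O(\sqrt{\log n/n})$ to the classification risk.
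\end{itemize}
\end{rmk}

\section{Two functional data examples}\label{examples}

\subsection*{Gaussian populations}

\begin{prop}\label{gauss}
Let the two classes have positive probabilities and Gaussian laws on a separable Hilbert space, with a common covariance operator. Suppose that the difference of the means is a sum of $r$ eigenvectors with distinct positive eigenvalues. Then (\ref{rate}) holds with $G=\F$ for any $m\ge r$ distinct numbers $t_j$.
\end{prop}

This covers the two models of Delaigle and Hall \cite{delaigle} simulated in \cite{cfkl}, with $r=5$ and $r=3$. The conclusion is the same if their error process is continued to an infinite series with summable variances.

\subsection*{Comparison with nearest neighbor votes}

Let $U$ be uniform on $[-1,1]$. Let $V$ be a centered Gaussian element of an infinite dimensional Hilbert space, independent of $(U,Y)$, with covariance eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots>0$. Let $2\eta(u,v)-1=\zeta(u)$, where
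\[
\zeta(u)=u/2\quad\text{if }u\le0,\qquad \zeta(u)=\min\{2u,1\}\quad\text{if }u\ge0 .
\]
Denote by $\mathcal B_k$ the set of points $x$ such that every closed ball centered at $x$ that contains points of $\mathcal D_k$ contains more ones than zeros.

Consider a weighted majority vote whose weights are nonnegative, not all zero, and nonincreasing with the distance to $x$. Summation by parts shows that it equals $1$ on $\mathcal B_k$. This includes all nearest neighbor rules and the usual kernel and bagged nearest neighbor rules. Hence every function of such votes is constant on $\mathcal B_k$. So is every rule that selects one of them, even if an oracle makes the selection separately at each $x$.

\begin{thm}\label{lower}
In this model:
\begin{itemize}
\item[a)] For $m=r=1$ and any $t_1>0$, (\ref{rate}) holds with $G=\F$, so that $g_T$ has excess risk $\mathcal O(n^{-1/3})$.
\item[b)] Every data dependent classifier $g$ that is constant on $\mathcal B_k$ satisfies
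\[
\PP(g(X)\ne Y)-L^*\ge c\,\lambda_D^{3/2}k^{-3/D}-C_1e^{-C_2k}
\]
for all integers $k,D\ge1$. Here $c>0$ is absolute, and $C_1,C_2>0$ depend only on the law of $V$.
\end{itemize}
\end{thm}

Thus the excess risk in b) decays more slowly than every power of $k$. For $\lambda_j=j^{-2}$, the choice $D=\lceil\log k\rceil$ gives a lower bound of order $(\log k)^{-3}$. The bound also applies to (\ref{rule}) when its experts are ordinary majority votes, which is why our experts use a grid of thresholds.

\section{Concluding remarks}
\begin{itemize}
\item Nonlinear aggregation does not need a consistent expert. On $\R^d$, a grid of thresholds and $d+1$ fixed random bandwidths give universal consistency, and $d$ bandwidths do not.
\item Theorems \ref{rates} and \ref{generic} give a precise sense to the claim of \cite{cfkl} about the curse of dimensionality: under their assumptions, the exponent is set by $r$ and not by the dimension of the data.
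\item The gain requires structure. In Proposition \ref{dimension} the noise must be independent and orthogonal, and the symmetries must preserve the joint law. General multi-index models with dependent covariates are not covered.
\item The results are asymptotic, and the constants may be large when the scores vary little. We have not studied how to choose $\bt$ for moderate sample sizes.
\end{itemize}

\section{Appendix: Proof of results}

Under $(\mathcal S)$ we write, for a function $f$ on $\R^d$,
\[
A_tf(u)=\frac{\E\big(f(U)e^{-t|u-U|^2}\big)}{\E e^{-t|u-U|^2}} .
\]
If $f(U)$ is bounded, $A_tf$ is real analytic on $\R^d$. The next proof shows that $\eta_t(u,v)=A_t\eta(u)$.

\begin{proof}[Proof of Proposition \ref{dimension}]
By independence, the factor $\E e^{-t\rho_{\mathcal V}(v,V)^2}$ cancels, and
\[
\eta_t(u,v)=\E\big(Ye^{-t\rho_{\mathcal U}(u,U)^2}\big)\big/\E e^{-t\rho_{\mathcal U}(u,U)^2}.
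\]
The numerator and the denominator are $\Gamma$-invariant and $\sqrt t$-Lipschitz in $u$. Hence they are $\sqrt t$-Lipschitz for $\rho_\Gamma$. Consider the part of $S$ where the denominator at $t=\max I$ is at least $1/j$. On it, the map $u\mapsto(\eta_t)_{t\in I}$ is Lipschitz from $\rho_\Gamma$ to $C(I)$. These parts cover $S$ as $j=1,2,\dots$, and neither Lipschitz images nor countable unions raise the Hausdorff dimension.
\end{proof}

We next isolate the statistical part of the argument. Given $\mathcal D_k$, let $\bar\eta(x)$ be the $\mu$-average of $\eta$ over the cell of $x$. Let $K(x)$ be the least constant such that
\[
|\eta(x)-\eta(x')|\le K(x)\,\|\Phi(x)-\Phi(x')\|\quad\text{for $\mu$-almost all }x',
\]
with $K(x)=\infty$ if there is none. The function $K$ is measurable by Fubini's theorem.

\begin{lem}\label{risk}
\begin{itemize}
\item[a)] $\E\int|T_n-\bar\eta|\,d\mu\le\sqrt{q^m/l}$.
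\item[b)] Suppose that $\Phi(X)$ lies a.s.\ in a union of $\mathcal N$ cubes of side $1/q$, and let $\tau=\max_jt_j$. For every Borel set $G$,
\[
\E\int_G|T_n-\eta|\,d\mu\le\frac3q\int_GK\,d\mu+\sqrt{\frac{5^m\mathcal N}{l}}+\frac{12\,mq^2N(\tau)}{k}.
\]
In particular, under $(\mathcal H_1)$, (\ref{rate}) holds if $\int_GK\,d\mu<\infty$ and $\mathcal N=\mathcal O(q^r)$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{risk}]
Condition on $\mathcal D_k$. A cell of mass $p>0$ receives a binomial number $Z$ of points of $\mathcal E_l$. On this cell,
\[
\E\big((T_n-\bar\eta)^2\,|\,\mathcal D_k\big)\le\E\Big(\frac1{Z+1}\,\Big|\,\mathcal D_k\Big)\le\frac1{lp}.
\]
So the cell contributes at most $\min\{p,\sqrt{p/l}\}$ to the conditional mean of $\int|T_n-\bar\eta|\,d\mu$. By the Cauchy--Schwarz inequality, any $J$ cells contribute at most $\sqrt{J/l}$. This proves a).

For b), fix $x$ and put $w_i=e^{-t\rho(x,X_i)^2}$. Omitting $x$ from the notation,
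\[
\hat\eta_t-\eta_t=\frac{\sum_{i\le k}w_i(Y_i-\eta_t)}{kp_t}+(\hat\eta_t-\eta_t)\Big(1-\frac{\sum_{i\le k}w_i}{kp_t}\Big).
\]
Since $\E w_i^2\le p_t$ and $|\hat\eta_t-\eta_t|\le1$, each term has second moment at most $1/(kp_t)$. Hence $\E(\hat\eta_t-\eta_t)^2\le4/(kp_t)$, and the set $R=\{\|\hat\Phi-\Phi\|>1/q\}$ satisfies
\begin{equation}\label{outliers}
\E\mu(R)\le4mq^2N(\tau)/k .
\end{equation}
Up to a null set, the complement of $R$ is covered by at most $5^m\mathcal N$ cells. Therefore
\begin{equation}\label{variance}
\E\int|T_n-\bar\eta|\,d\mu\le\sqrt{5^m\mathcal N/l}+\E\mu(R).
\end{equation}

Given $\mathcal D_k$ and $X$, draw $X'$ from $\mu$ conditioned on the cell of $X$. Given $\mathcal D_k$, the law of $X'$ is $\mu$, and that of $(X,X')$ is absolutely continuous with respect to $\mu\otimes\mu$. If neither point lies in $R$, then $\|\Phi(X)-\Phi(X')\|\le3/q$. It follows that
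\[
\E\int_G|\bar\eta-\eta|\,d\mu\le\E\big(\mathbb I_{\{X\in G\}}|\eta(X')-\eta(X)|\big)\le\frac3q\int_GK\,d\mu+2\,\E\mu(R).
\]
Together with (\ref{outliers}) and (\ref{variance}) this gives the inequality. For the last assertion, note that $q^2/k=\mathcal O(n^{-r/(r+2)})$ and $r\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
a) It suffices to consider $\bt\in I^m$, where $I$ is a nondegenerate compact interval. Let $\Pi(x)\in C(I)$ be the function $t\mapsto\eta_t(x)$. The map $\Pi$ is continuous. By inner regularity we may take the set $\F_0$ in the definition of the dimension to be $\sigma$-compact. Define
\begin{align*}
Z=\big\{(x,\bt)\in\F_0\times I^m:\ &\text{for some }x'\in\F_0,\ \Pi(x')\ne\Pi(x)\\
&\text{and }\eta_{t_j}(x')=\eta_{t_j}(x)\text{ for all }j\big\}.
\end{align*}
This set is the projection of a $\sigma$-compact set, so it is Borel. We claim that each section $Z_x$ is Lebesgue null.

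Fix $x$ and put $\mathcal A=\{\Pi(x')-\Pi(x):x'\in\F_0\}\setminus\{0\}$. This is a set of nonzero analytic functions, of Hausdorff dimension at most $r$. A vector $\bt$ lies in $Z_x$ exactly when all its coordinates are zeros of one $\phi\in\mathcal A$. These zeros have finite order. So there are integers $\nu_j\ge0$ with
\[
\phi^{(\nu_j)}(t_j)=0\ne\phi^{(\nu_j+1)}(t_j),\qquad j=1,\dots,m .
\]

Fix $\nu=(\nu_1,\dots,\nu_m)$ and choose an integer $\beta\ge1$ so large that
\[
\theta:=1-\max_j\nu_j/\beta>r/m .
\]
Fix also an integer $b\ge1$ and intervals $J_1,\dots,J_m$, each the intersection of $I$ with a closed interval with rational endpoints. Let $\mathcal A'$ consist of those $\phi\in\mathcal A$ such that $\|\phi\|_{C^\beta(I)}\le b$ and, for every $j$,
\[
|\phi^{(\nu_j+1)}|\ge1/b\ \text{ on }J_j,\qquad \phi^{(\nu_j)}\text{ has a zero }z_j(\phi)\text{ in }J_j .
\]
This zero is unique. The set $Z_x$ is covered by the countably many sets $z(\mathcal A')$, where $z=(z_1,\dots,z_m)$.

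For $\phi,\tilde\phi\in\mathcal A'$, the mean value theorem gives
\[
|z_j(\phi)-z_j(\tilde\phi)|\le b\,\big|\phi^{(\nu_j)}(z_j(\tilde\phi))\big|\le b\,\big\|(\phi-\tilde\phi)^{(\nu_j)}\big\|_\infty .
\]
The Landau--Kolmogorov inequality on $I$ states that
\[
\|f^{(i)}\|_\infty\le C\|f\|_\infty^{1-i/\beta}\|f\|_{C^\beta(I)}^{i/\beta},\qquad 0\le i<\beta .
\]
Applied to $f=\phi-\tilde\phi$, it shows that $z$ is H\"older on $\mathcal A'$ with exponent $\theta$. Thus $z(\mathcal A')$ has Hausdorff dimension at most $r/\theta<m$, and the claim follows.

By Fubini's theorem, for almost every $\bt$ there is a set $\F_1\subset\F_0$ of measure one such that $(x,\bt)\notin Z$ for all $x\in\F_1$. We may take $\F_1$ to be $\sigma$-compact. If $x,x'\in\F_1$ and $\Phi(x)=\Phi(x')$, then $\eta_t(x)=\eta_t(x')$ for $t\in I$, and hence for all $t>0$ by analyticity. So $\eta_t=\psi_t\circ\Phi$ on $\F_1$ for some function $\psi_t$. This function is continuous on the image of each compact subset of $\F_1$, and therefore Borel.

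\smallskip
b) By a), $g=\chi\circ\Phi$ a.e.\ for a Borel function $\chi$ with values in $\{0,1\}$. Given $\varepsilon>0$, choose a continuous $f:[0,1]^m\to[0,1]$ with $\E|f(\Phi(X))-g(X)|<\varepsilon$. Let $c(x)$ be the center of the grid cube containing $\hat\Phi(x)$. Since $f\circ c$ and $g_T$ are constant on cells,
\begin{align*}
\PP(g_T(X)\ne Y)&\le\E\int\min\{\bar\eta,1-\bar\eta\}\,d\mu+2\,\E\int|T_n-\bar\eta|\,d\mu\\
&\le\E|Y-f(c(X))|+2\sqrt{q^m/l},
\end{align*}
where we used Lemma \ref{risk} a). By the law of large numbers, $c(X)\to\Phi(X)$ in probability. The right-hand side therefore tends to $\E|Y-f(\Phi(X))|$, which is at most $\PP(g(X)\ne Y)+\varepsilon$.

\smallskip
c) We recall the covering argument (see \cite[Chapter 10]{dgl}) showing that $A_t\eta\to\eta$ in $L^1$ as $t\to\infty$. Partition $\R^d$ into cubes $Q$ of diameter $t^{-1/2}$. For $u\in Q$ we have $\E e^{-t|u-U|^2}\ge e^{-1}\PP(U\in Q)$. Hence
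\[
\E|A_tf(U)|\le e\,\E|f(U)|\,\sup_z\sum_Q\sup_{u\in Q}e^{-t|u-z|^2}\le C_d\,\E|f(U)| .
\]
If $f$ is bounded and continuous, then $A_tf\to f$ at every point of the support of $U$. Such functions are dense in $L^1$, so $\eta_t\to\eta$ in $L^1(\mu)$. Thus $\eta$ is the a.e.\ limit of a sequence of scores. Now a) gives (\ref{link}), and b) gives consistency.
\end{proof}

Theorems \ref{sharp} and \ref{generic} rest on the following lemma.

\begin{lem}\label{independence}
Let $U$ be bounded with a density, let $t_1,\dots,t_m$ be distinct, and let $u_0\ne u_1$. The linear forms
\[
f(u_i),\qquad A_{t_j}f(u_i),\qquad\partial_aA_{t_j}f(u_i)\qquad(i=0,1,\ j\le m,\ a\le d)
\]
are linearly independent on the space of polynomials.
\end{lem}

\begin{proof}[Proof of Lemma \ref{independence}]
A linear combination of these forms is a signed measure with compact support. If it annihilates all polynomials, it is zero. Its atomic part then shows that the coefficients of the $f(u_i)$ vanish. The rest has density
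\[
\sum_{i,j}P_{ij}(z)\,e^{-t_j|z-u_i|^2}
\]
with respect to the law of $U$. Here $P_{ij}$ is affine, and it is zero only if the $d+1$ coefficients with indices $(i,j)$ are zero. This analytic function vanishes on a set of positive Lebesgue measure, hence everywhere.

Choose a unit vector $e$ such that $\langle e,u_0-u_1\rangle\ne0$ and no nonzero $P_{ij}$ vanishes identically on $\R e$. Along $z=se$, the exponents are polynomials in $s$ whose pairwise differences are not constant. If some $P_{ij}$ were nonzero, one term would dominate all the others as $s\to\infty$. So all the $P_{ij}$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix distinct $t_1^0,\dots,t_d^0$ and two interior points $u_0,u_1$ of the unit ball. By Lemma \ref{independence} there is a polynomial $f$ with $f(u_0)=-1$ and $f(u_1)=1$ such that $(A_{t_j^0}f)_{j\le d}$ has value $0$ and identity Jacobian matrix at both points. Put $\eta=1/2+\varepsilon f$, with $\varepsilon$ so small that $0\le\eta\le1$ on the ball. Let $\Phi^0$ be the map $\Phi$ for $\bt^0$.

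Take small balls $B_0,B_1$ about $u_0,u_1$ on which $2\eta-1\le-\varepsilon$ and $2\eta-1\ge\varepsilon$, respectively. By the inverse function theorem they can be chosen, together with a ball $B'$ about $(1/2,\dots,1/2)$, so that the following holds. Every map $\Psi$ close enough to $\Phi^0$ in $C^1$ has uniformly bounded Jacobian and satisfies $B'\subset\Psi(B_0)\cap\Psi(B_1)$.

Any measurable $\chi:\R^d\to\{0,1\}$ is constant on a subset of $B'$ of at least half its volume. So $\chi\circ\Psi$ differs from $g^*$ on a subset of $B_0$ or of $B_1$ whose volume is bounded below. Its excess risk is then at least some $c>0$ that does not depend on $\chi$ or $\Psi$. For $\bt$ near $\bt^0$, the map $\hat\Phi$ is such a $\Psi$ with probability tending to one. This follows from the uniform law of large numbers, applied to the kernel sums and their gradients.
\end{proof}

For the next proof we use the o-minimal structure $\R_{\mathrm{an,exp}}$, see van den Dries and Miller \cite{vdd}. Polynomials, the exponential function and restrictions to bounded balls of functions analytic on $\R^{d'}$ are definable in it. So are compositions, quotients and images of definable maps. A definable set has dimension at most $s$ if no coordinate projection of it to $\R^{s+1}$ has an interior point. Write $\mathcal H^s$ for $s$-dimensional Hausdorff measure. A bounded definable set $\Sigma$ of dimension at most $s$ has two properties.
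\begin{itemize}
\item[(D1)] It has a relatively open subset $\Sigma_1$ that is an $s$-dimensional $C^1$ submanifold (possibly empty), with $\mathcal H^s(\Sigma\setminus\Sigma_1)=0$. This follows from $C^1$ cell decomposition and the frontier inequality \cite[Section 4]{vdd}.
\item[(D2)] It can be covered by $\mathcal O(q^s)$ cubes of side $1/q$ \cite[Chapter 5]{yomdin}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{rates}]
Fix $\bt$ such that (\ref{link}) holds. In the Gaussian mixture case let $W=U$, $\varphi=\mathrm{id}$, $h=\eta$ and $B=O=\R^d$. In the other case let $B$ be an open ball containing $O$. Then $\Phi(X)=F(W)$, where
\[
F=\big((A_{t_j}\eta)\circ\varphi\big)_{j\le m}:B\to[0,1]^m
\]
is analytic. It is also definable, since in the mixture case its coordinates are quotients of finite sums of exponentials of quadratic polynomials.

Let $s$ be the maximal rank of the derivative of $F$ on $B$. By analyticity the rank equals $s$ outside a closed null set. Near a point of rank $s$, the constant rank theorem says that $F$ is a submersion onto an $s$-dimensional submanifold. This has two consequences. The first is that
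\begin{equation}\label{null}
\mathcal H^s(A)=0\quad\Longrightarrow\quad\PP(\Phi(X)\in A)=0 .
\end{equation}
The second is that $\PP(\Phi(X)\in A)=1$ implies $\mathcal H^s(A)>0$. Apply this to $A=\Phi(\F_0)$, where $\F_0$ is a $\sigma$-compact set as in the definition of the dimension, for an interval containing all the $t_j$. This set $A$ has Hausdorff dimension at most $r$, so $s\le r$.

The set $\Sigma=F(B)$ is bounded and definable, and it has dimension at most $s$ by Sard's theorem. By (D2) we may take $\mathcal N=\mathcal O(q^r)$ in Lemma \ref{risk}. It remains to show that $K<\infty$ a.e., for then $G=\{K\le b\}$ works for $b$ large.

Take $\Sigma_1$ from (D1), and let $O_1$ be the set of points of $O$ at which $F$ has rank $s$ and takes its value in $\Sigma_1$. This set is open, and $\PP(W\in O_1)=1$ by (\ref{null}). The map $F:O_1\to\Sigma_1$ is a submersion. So every $w_0\in O_1$ has a neighborhood with $C^1$ coordinates $(z,y)\in\Omega\times\Omega'$ in which $F(z,y)=z$. Here $\Omega$ is an open neighborhood of $F(w_0)$ in $\Sigma_1$, and therefore also in $\Sigma$. After shrinking the neighborhood, $h$ is Lipschitz in these coordinates, with $\Omega$ carrying the distance of $\R^m$.

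The density of $W$ is positive on $O$, so (\ref{link}) gives $h(z,y)=\psi(z)$ for almost all $(z,y)$. Hence there is $y_0$ such that the Lipschitz function $\tilde\psi=h(\cdot,y_0)$ equals $\psi$ at $\mathcal H^s$-almost every point of $\Omega$. By (\ref{link}) and (\ref{null}),
\[
\eta(X)=\tilde\psi(\Phi(X))\quad\text{a.s.\ on the event }\{\Phi(X)\in\Omega\},
\]
whether or not $W$ is near $w_0$. Thus, for almost every $x$ with $\Phi(x)\in\Omega$,
\[
K(x)\le\max\Big\{\mathrm{Lip}(\tilde\psi),\ \frac1{\mathrm{dist}(\Phi(x),\Sigma\setminus\Omega)}\Big\}<\infty .
\]
Countably many of the sets $\Omega$ cover $F(O_1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
The map $\Phi$ is Lipschitz on $B$, with a constant that does not depend on $\eta$. So $\mathcal N=\mathcal O(q^d)$ uniformly, and by Lemma \ref{risk} it suffices to bound $\int K\,d\mu$.

Let $\omega=(u,e,s)$ range over the compact set $B\times\mathbb S^{d-1}\times[0,\mathrm{diam}\,B]$. Define
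\[
\Lambda_\omega f=\Big(\int_0^1\big\langle\nabla A_{t_j}f(u+yse),e\big\rangle\,dy\Big)_{j\le m}.
\]
This is a vector of difference quotients if $s>0$, and of directional derivatives if $s=0$. Both $\|\Lambda_\omega f\|$ and its Lipschitz constant in $\omega$ are at most $C\sup_B|f|$. Moreover,
\begin{equation}\label{Kbound}
K(u,v)\le\frac{\mathrm{Lip}(\eta)}{\sigma_\eta(u)}\quad\text{whenever}\quad\sigma_\eta(u):=\min_{e,s}\|\Lambda_{(u,e,s)}\eta\|>0 .
\end{equation}

By Lemma \ref{independence}, each $\Lambda_\omega$ maps the polynomials onto $\R^m$. By continuity and compactness, there is a finite dimensional space $\mathcal P$ of polynomials on which every $\Lambda_\omega$ is onto, with $m$-th singular value bounded below. Let $f$ be uniform on a ball of $\mathcal P$ and put $\eta=\eta_0+f$. Then $\Lambda_\omega\eta$ has a density that is bounded uniformly in $\omega$, so
\[
\PP_f(\|\Lambda_\omega\eta\|\le\delta)\le C\delta^m .
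\]
The pairs $(e,s)$ have a $\delta$-net of size $\mathcal O(\delta^{-d})$, and the triples $\omega$ have one of size $\mathcal O(\delta^{-2d})$. The Lipschitz property in $\omega$ and a union bound give, for $\delta\le1$,
\[
\sup_{u\in B}\PP_f\big(\sigma_\eta(u)\le\delta\big)\le C\delta^{m-d},\qquad
\PP_f\Big(\min_{u\in B}\sigma_\eta(u)\le\delta\Big)\le C\delta^{m-2d}.
\]

If $m\ge d+2$, the first bound shows that $\E_f(1/\sigma_\eta(u))$ is bounded in $u$. By (\ref{Kbound}) and Fubini's theorem, $\int K\,d\mu<\infty$ for almost every admissible $f$. The ball of $\mathcal P$ was arbitrary, so a) follows.

If $m\ge2d+1$, the second bound shows that $\min_B\sigma_\eta>0$ for almost every $f$. Given $\eta_1\in\mathcal L$, take $\eta_0=(1-\varepsilon)\eta_1+\varepsilon/2$. Then $\eta_0+f\in\mathcal L$ for all small $f$. So the set $\{\eta\in\mathcal L:\min_B\sigma_\eta>0\}$ is dense in $\mathcal L$. Since $\min_B\sigma_\eta$ is continuous in $\eta$ for the uniform metric, this set is open, and (\ref{Kbound}) bounds $K$ locally uniformly on it. This proves b). Neither $K$ nor $\mathcal N$ depends on the law of $V$.
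\end{proof}

\begin{proof}[Proof of Proposition \ref{gauss}]
Assumption $(\mathcal H_1)$ holds because $\mu$ is a mixture of two Gaussian laws. Let the class means be $a_0,a_1$, with $a_1-a_0=e_1+\dots+e_r$ and $e_i$ an eigenvector for $\lambda_i$. Put $\xi_i(x)=\langle x-(a_0+a_1)/2,e_i\rangle$ and $c_0=\logit\PP(Y=1)$. Gaussian integration gives
\[
\logit\eta_t(x)=c_0+\sum_{i=1}^r\frac{\xi_i(x)}{\lambda_i+1/(2t)},\qquad
\logit\eta(x)=c_0+\sum_{i=1}^r\frac{\xi_i(x)}{\lambda_i}.
\]
So $\Phi(\F)$ is a definable image of $\R^r$, and $\mathcal N=\mathcal O(q^r)$ by (D2).

The Cauchy matrix with entries $(\lambda_i+1/(2t_j))^{-1}$ has rank $r$. Hence $\logit\eta$ is an affine function of the $\logit\eta_{t_j}$. Let $b(x)$ be the distance from $\Phi(x)$ to the boundary of $[0,1]^m$. Treating separately the cases $\|\Phi(x')-\Phi(x)\|\le b(x)/2$ and $\|\Phi(x')-\Phi(x)\|>b(x)/2$, we get
\[
K(x)\le\frac{C}{b(x)}=C\max_j\big(1+e^{|\logit\eta_{t_j}(x)|}\big).
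\]
This is integrable, since the $\xi_i(X)$ are Gaussian in each class. Lemma \ref{risk} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
a) The derivative of $A_t\eta$ at $u$ is $2t$ times the covariance of $U$ and $\eta(U)$ under the law of $U$ tilted by $e^{-t(u-U)^2}$. It is positive, because $\eta$ is nondecreasing and not constant. So $K$ is bounded, $\mathcal N\le q$, and Lemma \ref{risk} applies.

\smallskip
b) Put
\[
\Delta_0=\int_{\mathcal B_k\cap\{u<0\}}|\zeta|\,d\mu,\qquad\Delta_1=\int_{\mathcal B_k\cap\{u>0\}}\zeta\,d\mu .
\]
Given the data, the excess risk of $g$ is at least $\min\{\Delta_0,\Delta_1\}$. Since $\Delta_0\le1$,
\begin{equation}\label{twoterms}
\PP(g(X)\ne Y)-L^*\ge\tfrac1{32}\big(\E\Delta_0-\PP(\Delta_1<\tfrac1{32})\big).
\end{equation}

We first bound the probability in (\ref{twoterms}). Let $Q=[3/4,1]\times Q'$, where $Q'$ is a compact subset of the support of $V$ with $\PP(V\in Q')\ge1/2$. Then $\mu(Q)\ge1/16$. By compactness, $\mu(B(x,1/4))\ge b$ for some $b>0$ and all $x\in Q$. Observations in $B(x,1/4)$ have label $1$.

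Now let $R\ge1/4$. Each nonempty section of $B(x,R)$ at a fixed $v'$ is an interval centered at $u$, which we intersect with $[-1,1]$. Either $\zeta\ge0$ on it, or it contains $[0,1]$ and the integral of $\zeta$ over it is at least $\int_{-1}^1\zeta=1/2$. In both cases this integral is at least the length of the corresponding section of $B(x,1/4)$. Hence $\int_{B(x,R)}\zeta\,d\mu\ge b$ for all $R\ge1/4$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied to each label, gives $\PP(x\notin\mathcal B_k)\le4e^{-kb^2/2}$ for $x\in Q$. Since $\zeta=1$ on $Q$, Markov's inequality yields
\begin{equation}\label{deltaone}
\PP(\Delta_1<\tfrac1{32})\le128\,e^{-kb^2/2}.
\end{equation}

We turn to $\E\Delta_0$. Use coordinates in an eigenbasis of the covariance of $V$, and set
\[
\kappa=\frac{\lambda_D(2k)^{-2/D}}{2e},\qquad a=\frac{\sqrt\kappa}2,\qquad\delta=\frac a{32}.
\]
Fix $x=(u,v)$ with $-\delta\le u\le0$ and $\sum_{i\le D}v_i^2/\lambda_i\le2D$. By Markov's inequality, $V$ satisfies the second condition with probability at least $1/2$.

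For an observation $(U',V',Y')$, put $\xi=U'-u$. Write the first $D$ coordinates of $V'-v$ as $\sqrt z\,\theta$, with $\theta$ a unit vector. Let $\mathcal G$ be the $\sigma$-field generated by $\theta$, the remaining coordinates of $V'$, and $s=\xi^2+z$. It determines the distance from the observation to $x$. Given $\mathcal G$, the density of $\xi$ on $[-1-u,1-u]$ is proportional to $w(s-\xi^2)$, where
\[
w(z)=z^{D/2-1}\exp\Big(-\frac12\sum_{i\le D}\frac{(v_i+\sqrt z\,\theta_i)^2}{\lambda_i}\Big)\mathbb I_{\{z>0\}} .
\]
The function $w(s-\xi^2)$ is even in $\xi$ and $u\le0$, so $\E(\xi|\mathcal G)\ge0$. For $z\ge D\kappa$,
\[
|(\log w)'(z)|\le\frac D{2z}+\frac1{2\lambda_D}+\frac12\sqrt{\frac{2D}{\lambda_Dz}}\le\frac2\kappa .
\]
On the event $\{s\ge2D\kappa\}$, the conditional density of $\xi$ therefore varies on $[-a,a]$ by a factor of at most $e^{2a^2/\kappa}<2$. This gives $\E(|\xi|\,|\,\mathcal G)\ge a/4$. On $[-1,1]$, $\zeta(y)$ is at least the $1$-Lipschitz function $\frac34y+\frac14|y|$. Hence, on the same event,
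\begin{equation}\label{drift}
\E(2Y'-1\,|\,\mathcal G)\ge\tfrac34\E(\xi|\mathcal G)+\tfrac14\E(|\xi|\,|\,\mathcal G)-\delta\ge\frac a{16}-\delta=\delta .
\end{equation}

A ball of radius $\sqrt{2D\kappa}$ in $\R^D$ has volume at most $(4\pi e\kappa)^{D/2}$, and the density of the first $D$ coordinates of $V'$ is at most $(2\pi\lambda_D)^{-D/2}$. So
\[
\PP(s<2D\kappa)\le(2e\kappa/\lambda_D)^{D/2}=\frac1{2k}.
\]
Thus, with probability at least $1/2$, (\ref{drift}) holds for all $k$ observations. Given their $\sigma$-fields $\mathcal G$, the order of the distances is known and the labels are independent. The signs $2Y_i-1$, read in this order, then dominate the steps of a simple random walk with drift $\delta$. Such a walk is strictly positive at all positive times with probability $\delta$. Therefore $\PP(x\in\mathcal B_k)\ge\delta/2$, and
\[
\E\Delta_0\ge\frac12\cdot\frac\delta2\int_{-\delta}^0\frac{|u|}2\,\frac{du}2=\frac{\delta^3}{32}\ge c'\lambda_D^{3/2}k^{-3/D}
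\]
for an absolute constant $c'>0$. Substituting this and (\ref{deltaone}) in (\ref{twoterms}) proves the theorem.
\end{proof}

\end{document}
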